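# Social Optima of Non-Cooperative Mean Field Games by a Single Descent Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Li, Zhang and Zhao that the equilibria of a convex mean field game in a Hilbert space are exactly the solutions of a social welfare optimization problem. At any control profile, we compare the social cost with the sum of the agents' costs when the mean field term is frozen. Both functions are convex, and their increments agree to first order, so either one can be lowered if and only if the other can. This proves both implications at once, with no duality theorem, Slater condition or gradient inequality. It also covers tracking games whose coupling potential is concave.

## I. Introduction

In a mean field game, each of many agents responds to an aggregate of the population, and an equilibrium is reached when the responses reproduce that aggregate [1], [2]. If the coupling is a gradient, equilibria can often be found by minimizing one functional. This idea goes back to traffic assignment [3], and it appears for mean field games in [1]. Li, Zhang and Zhao [4] established it for finitely many heterogeneous stochastic agents with states in a Hilbert space. Their main result [4, Theorem 2] identifies the solutions of the mean field equations with the minimizers of a social cost, assuming a convex coupling potential and a Slater condition.

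Two methods are available for results of this kind. The first is Lagrangian duality, used in [4] and in its sequel [5], where nonconvex costs are treated under a strong duality hypothesis. The second, which is the simplest we know of, is the first-order argument of Ekeland and Temam [6, Ch. II, Prop. 2.2]. Liu and Pfeiffer [7, Theorem 3.4] give a mean field version of it. This argument has two halves: a variation along a segment shows that optima are equilibria, and the gradient inequality for the convex potential gives the converse. Variations also show that optima are equilibria in the models of [8], [9], [10]. Separately, the fact that a tangent convex surrogate detects the stationary points of a function underlies the auxiliary problem principle [11] and successive convex approximation [12], [13, Prop. 1].

This paper proves the theorem of [4] by the segment variation alone. Neither the variation nor the surrogate idea is ours. Our observation is that the variation is symmetric in the social cost and its surrogate, so the second half of the first-order proof can be deleted. This has three consequences. First, the proof uses only the definitions of convexity and of the derivative. Second, as in [6] and [7], no constraint qualification is needed. Third, only the social cost has to be convex, and the potential need not be. This extends the theorem to tracking examples of [4] that do not satisfy its original hypotheses.

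Section II sets up the game and the social cost, and Section III introduces the mean field equations. Section IV proves the main theorem, and Section V applies it to two examples.

## II. Problem Formulation

This section recalls the model of [4].

### A. The Mean Field Game

There are $N$ agents. Agent $i$ selects a control $u_i$ from a nonempty admissible set $\bar{\mathcal U}_i$ in a real vector space, and is subject to a noise $\pi_i$. Its state $x_i=f_i(u_i,\pi_i)$ is a random element of a real Hilbert space $\mathcal X$ with inner product $x\cdot y$. Admissibility includes any state constraints and the bound $\mathbb E\|x_i\|^2\le C$. With $m=\frac1N\sum_j x_j$, agent $i$ minimizes

$$
J_i(u)=\mathbb E\big(V_i(x_i,u_i)+F(m)\cdot x_i+G(m)\big), \tag{1}
$$

where $F:\mathcal X\to\mathcal X$, $G:\mathcal X\to\mathbb R$, and $u\in\bar{\mathcal U}=\bar{\mathcal U}_1\times\dots\times\bar{\mathcal U}_N$.

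**Assumption 1.** For each $i$, (i) $\bar{\mathcal U}_i$ is convex, (ii) $f_i(\cdot,\pi_i)$ is affine, and (iii) $V_i$ is convex in $(x_i,u_i)$.

These conditions are part of Assumptions 1–3 in [4]. Define

$$
v_i(u_i)=\mathbb E\,V_i(f_i(u_i,\pi_i),u_i),\qquad
z(u)=\frac1N\sum_{i=1}^N\mathbb E f_i(u_i,\pi_i).
$$

Affine substitution and expectation preserve both convexity and affinity. Hence **each $v_i$ is convex and $z$ is affine**.

We take the expected costs $v_i$ to be finite. If $v_i$ equals $+\infty$ at some controls but not all, we restrict $\bar{\mathcal U}_i$ to the convex set where it is finite. The discarded controls occur in no best response and no social optimum.

### B. The Social Welfare

Let $\phi:\mathcal X\to\mathbb R$ be a potential for the coupling, meaning that $\phi'=NF$. We need this only along rays: for all $z,d\in\mathcal X$,

$$
\phi(z+td)=\phi(z)+tNF(z)\cdot d+o(t)\qquad(t\downarrow0). \tag{2}
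$$

The Fréchet differentiability assumed in [4] implies (2). The social welfare optimization problem is

$$
\min_{u\in\bar{\mathcal U}}S(u),\qquad S(u)=\sum_{i=1}^N v_i(u_i)+\phi(z(u)). \tag{3}
$$

If $\phi$ is convex, as in [4], then $S$ is convex.

## III. Characterizing the $\epsilon$-Nash Equilibrium

This section states the mean field equations and recalls their meaning for the game. Only Definition 1 is needed for the main theorem.

**Definition 1.** A profile $u^*\in\bar{\mathcal U}$ solves the *mean field equations* if

$$
u_i^*\in\operatorname*{arg\,min}_{u_i\in\bar{\mathcal U}_i}\big(v_i(u_i)+y\cdot\mathbb E x_i\big)\ \text{ for every } i,
\qquad y=F(z(u^*)). \tag{4}
$$

A profile is an *$\epsilon$-Nash equilibrium* if no agent can lower its cost (1) by more than $\epsilon$ through a unilateral deviation. The following version of [4, Theorem 1] has the rate obtained in [5].

**Theorem 1.** *Suppose that the states of different agents are independent, that $F$ is $K$-Lipschitz, and that $G$ is Fréchet differentiable with $\|G'(m)\|\le K(1+\|m\|)$. Then every solution of (4) is an $\epsilon_N$-Nash equilibrium with $\epsilon_N=O(N^{-1/2})$, where the constant depends only on $K$ and $C$.*

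*Proof.* Let $u$ agree with the solution $u^*$ except possibly in coordinate $i$, and mark quantities at $u^*$ with a star. By independence,

$$
\mathbb E\|m-z^*\|^2=\mathbb E\|m-\mathbb Em\|^2+\|\mathbb Em-z^*\|^2\le \frac CN+\frac{4C}{N^2}\le\frac{5C}N .
$$

The mean value theorem gives $|G(m)-G(m^*)|\le K(1+\|m\|+\|m^*\|)\|x_i-x_i^*\|/N$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\big|(F(m)-y)\cdot x_i\big|\le KC\sqrt{5/N},\qquad
\mathbb E\big|G(m)-G(m^*)\big|\le \frac{2K\sqrt C(1+2\sqrt C)}N .
$$

Thus $J_i(u)=v_i(u_i)+y\cdot\mathbb Ex_i+\mathbb EG(m^*)+O(N^{-1/2})$, uniformly in $u_i$. By (4), the part preceding the error term is smallest at $u_i^*$. ∎

**Remark 1.** In [4], $G'$ is only required to be bounded on bounded sets, which is not enough for Theorem 1. Take $x_i=u_i\pi_i$ with $u_i\in[-1,1]$, and let $V_i=u_i^2/2$, $F=0$ and $G(m)=-m^4$. Let the $\pi_i$ be independent, equal to each of $\pm i^2$ with probability $1/(2i^4)$, and zero otherwise. Then $\mathbb Ex_i^2\le1$ and $u^*=0$ solves (4). However, for every $N$, agent $N$ gains $1/2$ by playing $u_N=1$. The main theorem is unaffected, since $G$ appears in neither (3) nor (4).

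## IV. Connection to Social Welfare Optimization

This section proves the main result. It contains [4, Theorem 2], which is the case where $\phi$ is convex and Fréchet differentiable and each $\bar{\mathcal U}_i$ has an interior point.

**Theorem 2.** *Let Assumption 1 and (2) hold, and let $S$ be convex, as it is whenever $\phi$ is convex. Then a profile solves the mean field equations (4) if and only if it solves the social welfare optimization problem (3).*

*Proof.* Fix $u^*\in\bar{\mathcal U}$, put $z^*=z(u^*)$ and $y=F(z^*)$, and add up the $N$ objectives in (4):

$$
R(u)=\sum_{i=1}^N v_i(u_i)+Ny\cdot z(u).
$$

The function $R$ is convex. Each of the $N$ objectives involves only its own control, so $u^*$ solves (4) exactly when it minimizes $R$ over $\bar{\mathcal U}$.

For $u\in\bar{\mathcal U}$ and $0<t\le1$, let $u^t=(1-t)u^*+tu\in\bar{\mathcal U}$ and $d=z(u)-z^*$. The terms $v_i$ cancel in $S-R$, so (2) gives

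$$
\big[S(u^t)-S(u^*)\big]-\big[R(u^t)-R(u^*)\big]
=\phi(z^*+td)-\phi(z^*)-tNy\cdot d=o(t). \tag{5}
$$

Suppose that either one of $R$ and $S$ is lower at $u$ than at $u^*$, by $\delta>0$. By convexity, it is lower at $u^t$ than at $u^*$ by at least $t\delta$. By (5), the other function is then lower at $u^t$ than at $u^*$ by at least $t\delta-o(t)$, which is positive for small $t$. Hence $u^*$ minimizes both functions or neither. ∎

**Remark 2.** The proof in [4] makes $z$ a separate variable and dualizes the constraint $z=z(u)$. It then invokes a Lagrange multiplier theorem and identifies the multiplier with $F(z^*)$. None of these steps occurs above.

The first-order proof of [6], [7] is much closer, and the saving over it is smaller. It uses the segment variation to pass from $S$ to $R$. To return from $R$ to $S$, it makes a second argument based on

$$
\phi(z)\ge\phi(z^*)+\phi'(z^*)\cdot(z-z^*), \tag{6}
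$$

which is itself proved by another limit along a segment. The proof above takes one limit and needs neither (6) nor the second argument. In particular, it applies unchanged to the tracking games below, for which (6) is false.

**Remark 3.** The proof uses the aggregate only through the fact that each agent's contribution is affine in its own control. It therefore also gives the variant in [4] where controls are averaged in place of states. Independence of the noises, Lipschitz continuity of $F$, and a topology on the controls play no role.

## V. Case Studies

This section revisits the examples of [4]. Both computations use the identity

$$
\sum_{i=1}^N\mathbb E\|x_i-z\|^2=\sum_{i=1}^N\mathbb E\|x_i\|^2-N\|z\|^2,\qquad z=z(u). \tag{7}
$$

### A. Tracking Games

The two linear quadratic examples in [4, Section II-B], one of which is the model of [2], have costs of the form

$$
J_i=\mathbb E\big(\|x_i-\gamma m-\eta\|^2+c_i(u_i)\big)
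$$

with $c_i$ convex and $\eta\in\mathcal X$. Expanding the square gives $V_i=\|x_i\|^2+c_i(u_i)$ and $F(m)=-2(\gamma m+\eta)$, so

$$
\phi(z)=-N\big(\gamma\|z\|^2+2\eta\cdot z\big).
$$

For $\gamma>0$ this potential is strictly concave, and (6) fails at every $z\ne z^*$. The duality argument of [4] also fails, because $\inf_z(\phi(z)-N\lambda\cdot z)=-\infty$ for every multiplier $\lambda$. Nevertheless, (7) gives

$$
S(u)=\sum_{i=1}^N\mathbb E\Big((1-\gamma)\|x_i\|^2+\gamma\|x_i-z(u)\|^2+c_i(u_i)\Big)-2N\eta\cdot z(u),
$$

which is convex for $0\le\gamma\le1$. In this range, Theorem 2 shows that the solutions of (4) are exactly the social optima.

The bound $\gamma\le1$ cannot be improved in general. Take $x_i=u_i\in[-1,1]$, $c_i=0$, $\eta=0$ and $\gamma>1$. The zero profile solves (4), but $S(1,\dots,1)=N(1-\gamma)<0=S(0)$.

### B. Electric Vehicle Charging

In [4, Section VI], vehicle $i$ chooses a charging schedule $u_i$ from a polytope in $\mathbb R^T$. It pays $\eta\|u_i-m\|^2+2\gamma(m+c)\cdot u_i$, where $m$ is the average schedule, $c\in\mathbb R^T$, and $\gamma,\eta\ge0$ are scalars. The total charge is prescribed, so the polytope lies in a hyperplane and has no interior point in $\mathbb R^T$.

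Taking $x_i=u_i$, we have $V_i=\eta\|u_i\|^2+2\gamma c\cdot u_i$ and $\phi(z)=N(\gamma-\eta)\|z\|^2$. By (7),

$$
S(u)=\eta\sum_{i=1}^N\|u_i-z(u)\|^2+N\gamma\|z(u)\|^2+2N\gamma\,c\cdot z(u).
$$

This is convex, so Theorem 2 applies for all $\gamma,\eta\ge0$, although $\phi$ is convex only when $\eta\le\gamma$.

## VI. Conclusion

The equivalence of mean field equilibria and social optima in [4] follows from one comparison between two convex functions whose increments agree to first order. Since the comparison is symmetric, it gives both implications together. It needs no Slater condition, and it holds whenever the social cost is convex, even if the coupling potential is not.
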